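# The Scenario-wise Complexity of Exact and Inexact Progressive Hedging for Multistage Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for the progressive hedging algorithm (PHA) are stated in a probability-weighted norm, which says little about an unlikely scenario. The inexact method iVMPHA-Lag of Zhang, Yang, and Sun gives every scenario its own error budget. We determine the worst-case number of iterations it needs to bring the budget and the residual of one scenario of probability $p$ below $\epsilon$. For monotone box-constrained problems with a fixed number $T$ of stages, this number is $\Theta(\min\{p^{-1/2}\epsilon^{-2},\epsilon^{-2^{T}}\})$ when the subproblems are solved exactly. It is $\Theta(\min\{p^{-1}\epsilon^{-2},\epsilon^{-2\cdot3^{T-1}}\})$ for every positive inexactness parameter. Thus each scenario has a guarantee independent of its probability, but every additional stage squares the iteration count in the exact case and cubes it in the inexact case. The upper bounds allow variable metrics. The probability-free bound fails if the scenario tests are replaced by their aggregate. Finally, an anchored variant with lagged budgets makes all scenario residuals small simultaneously in $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, whatever the probabilities.

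## 1 Introduction

Multistage stochastic variational inequalities (SVIs) describe equilibria in which decisions are taken as information arrives [16, 18]. On a finite tree with $T\ge2$ stages and scenario probabilities $p_1,\dots,p_s>0$, the problem is to

$$\text{find } x\in\mathcal N,\ w\in\mathcal M\quad\text{such that}\quad w_i\in\mathcal T_i(x_i),\quad i=1,\dots,s.\tag{1.1}$$

Here $\mathcal T_i=F_i+N_{C_i}$, where $F_i:\mathbb R^d\to\mathbb R^d$ is continuous and monotone and $C_i$ is nonempty, closed, and convex. The subspace $\mathcal N$ expresses nonanticipativity, and $\mathcal M$ is its orthogonal complement for $\langle x,y\rangle_p=\sum_ip_i\langle x_i,y_i\rangle$.

The progressive hedging algorithm (PHA) [16, 17] is the proximal point method for Spingarn's partial inverse [20]. Its residual in the norm $\|\cdot\|_p$ therefore falls below $\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations [1, 7], and slow rotations show that this order is sharp for proximal point methods [9]. Versions with relative errors [2, 4, 5] descend from the hybrid proximal methods of Solodov and Svaiter [19]. The hybrid proximal extragradient framework keeps the order $\epsilon^{-2}$ for the best iterate [15], also for partial inverses [12] and variable metrics [8]. In the weighted norm, relative errors thus cost only a constant factor.

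Zhang, Yang, and Sun [21] recently introduced iVMPHA-Lag. Scenario $i$ carries a budget $\sigma_{i,k}^2$, replenished by its own progress, and may commit a squared error of $\rho^2\sigma_{i,k}^2$ at the next iteration. This test makes no allowance for the scenario being unlikely. The analysis in [21], however, begins by averaging the tests. Like the other results above, it yields only $\mathcal O(p_i^{-1}\epsilon^{-2})$ iterations for scenario $i$ itself. The distinction matters because rare scenarios are often the reason for building a stochastic model, and in a large tree almost every scenario is rare. We therefore ask:

> *How fast do the budget and the residual of an individual scenario decay? Do scenario-wise tests give a guarantee that is independent of the probability of the scenario?*

Our results are as follows.

1. For every $\rho$, scenario $i$ reaches accuracy $\epsilon$ within $\mathcal O(\epsilon^{-2\cdot3^{T-1}})$ iterations, independently of the probabilities and the number of scenarios. For exact PHA, the bound improves to $\mathcal O(\min\{p_i^{-1/2}\epsilon^{-2},\epsilon^{-2^T}\})$. The constants involve a scenario-wise bound on the iterates. We establish that bound a priori for box constraints, the setting of the experiments in [21].

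2. These bounds, together with $\mathcal O(p_i^{-1}\epsilon^{-2})$ for $\rho>0$, are sharp jointly in $p_i$ and $\epsilon$. For example, consider two stages and $s\le\epsilon^{-4}$ equally likely scenarios. Making all scenario residuals small takes $\Theta(\sqrt s\,\epsilon^{-2})$ iterations if $\rho=0$, but $\Theta(s\,\epsilon^{-2})$ for any fixed $\rho>0$.

3. A shrinkage step, with a matching change of the progress measure, removes the dependence of the exponent on $T$. All scenarios then reach accuracy $\epsilon$ within $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations.

We are not aware of earlier scenario-wise bounds of this kind. The upper bounds treat each subtree as a monotone problem driven by the slowly moving decisions of its ancestors. This is related to the tracking of time-varying variational inequalities by contractive methods [10], but no contraction is available here.

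Section 2 collects preliminaries. Section 3 localizes iVMPHA-Lag to a node of the tree. Sections 4 and 5 prove the upper and lower bounds. Section 6 analyzes the anchored variant, and Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Scenario trees and conditional norms

Let $\mathcal H=(\mathbb R^d)^s$. A *node* at stage $t$ is a class of scenarios that must share the stage-$t$ decision. The nodes of successive stages form nested partitions. The only node at stage $1$ is the root $o$, and the nodes at stage $T$ are the single scenarios. Thus $a\in\mathcal N$ when, for each $t$, its stage-$t$ component is constant on every stage-$t$ node. Likewise, $a\in\mathcal M$ when that component has mean zero on every such node. We write $\bar a=P_{\mathcal N}a$ and $\tilde a=P_{\mathcal M}a$.

For a node $n$, put
$$p_n=\sum_{i\in n}p_i,\qquad \langle a,b\rangle_n=\frac1{p_n}\sum_{i\in n}p_i\langle a_i,b_i\rangle,\qquad \|a\|_{B,n}^2=\langle a,Ba\rangle_n .$$
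We omit $B$ when $B=I$ and use the same notation on $\mathcal H\times\mathcal H$. Throughout, $m$ denotes the parent of $n$. When $n=o$, all quantities indexed by $m$ are zero.

The subspaces $\mathcal N$ and $\mathcal M$ need not be orthogonal for $\langle\cdot,\cdot\rangle_n$, but the parent controls the defect.

**Lemma 2.1.** *If $a\in\mathcal N$ and $b\in\mathcal M$, then $|\langle a,b\rangle_n|\le\|a\|_m\|b\|_n$.*

*Proof.* Let $n$ be at stage $t$. For $t'\ge t$, the node $n$ is a union of stage-$t'$ nodes, so the stage-$t'$ components contribute zero. The components of $a$ at stages before $t$ are constant on $m$. Their norm on $n$ therefore equals their norm on $m$, and the Cauchy–Schwarz inequality applies. ∎

We will apply the lemma to the last two terms of the identity
$$\langle y,u\rangle_n=\langle(\bar y,\tilde u),(\bar u,\tilde y)\rangle_n+\langle\bar y,\tilde u\rangle_n+\langle\bar u,\tilde y\rangle_n,\qquad y,u\in\mathcal H.\tag{2.1}$$

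### 2.2 Enlargements

Each $\mathcal T_i$ is maximally monotone. We write $u\in\mathcal T_i^\varepsilon(y)$ if $\langle y-y',u-u'\rangle\ge-\varepsilon$ whenever $u'\in\mathcal T_i(y')$. For a finite index set $W$, let $a^W$ be the arithmetic mean of $\{a^k\}_{k\in W}$. The next lemma is part of the transportation formula of Burachik, Sagastizábal, and Svaiter [3].

**Lemma 2.2.** *If $u^k\in\mathcal T_i^{\varepsilon_k}(y^k)$ for $k\in W$, then*
$$\sum_{k\in W}\big(\varepsilon_k+\langle y^k-y^W,u^k-u^W\rangle\big)\ge0 .$$

*Proof.* By Minty's theorem, there is a pair $u'\in\mathcal T_i(y')$ with $y'+u'=y^W+u^W$. Sum the enlargement inequalities at $(y',u')$ and use $\langle y^W-y',u^W-u'\rangle\le0$. ∎

### 2.3 Metric assumptions

We keep the metric assumption of [21] throughout, shifting the index so that iteration $k\ge1$ uses $B_k$.

**Assumption A.** The matrices $B_k=\operatorname{Diag}(B_{1,k},\dots,B_{s,k})$ are symmetric, $B_k\mathcal N\subseteq\mathcal N$, and $\Lambda^{-1}I\preceq B_k\preceq\Lambda I$. For $k\ge2$,
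$$(1+\eta_k)^{-1}B_{k-1}\preceq B_k\preceq(1+\eta_k)B_{k-1},$$
where $\eta_k\ge0$, $\eta_1=0$, and $\sum_k\eta_k\le\eta<\infty$.

Then $B_k$ commutes with $P_{\mathcal N}$ and $P_{\mathcal M}$. The operator $G_k=\operatorname{Diag}(B_k^{-1},B_k)$ and its inverse satisfy the same spectral and variation bounds, and $\|G_k-G_{k-1}\|\le\Lambda\eta_k$.

Unless stated otherwise, the symbols $C$, $\mathcal O(\cdot)$, and $\lesssim$ involve constants that depend only on $T,\Lambda,\eta$ and the parameters $\rho,\delta$ below. They never depend on $s$, on the branching of the tree, or on the probabilities.

## 3 The lagged method at a node of the tree

**Algorithm 1 (iVMPHA-Lag [21]).** Fix $\rho,\delta\ge0$ with $q:=\rho^2+\delta<1$. Choose $(x^0,w^0)\in\mathcal N\times\mathcal M$ and $\sigma_{i,0}>0$. For $k=1,2,\dots$:

*Step 1.* For each $i$, find $\varepsilon_{i,k}\ge0$ and $u_i^k\in\mathcal T_i^{\varepsilon_{i,k}}(y_i^k)$ such that
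$$\vartheta_i^k:=u_i^k-w_i^{k-1}+B_{i,k}^{-1}(y_i^k-x_i^{k-1})\tag{3.1}$$
satisfies
$$\|\vartheta_i^k\|_{B_{i,k}}^2+2\varepsilon_{i,k}\le\rho^2\sigma_{i,k-1}^2.\tag{3.2}$$

*Step 2.* Set
$$x^k=x^{k-1}-B_k\bar u^k,\qquad w^k=w^{k-1}-B_k^{-1}\tilde y^k.\tag{3.3}$$

*Step 3.* Set
$$s_{i,k}^2=\|\bar y_i^k-x_i^{k-1}\|_{B_{i,k}^{-1}}^2+\|\tilde u_i^k-w_i^{k-1}\|_{B_{i,k}}^2,\qquad\sigma_{i,k}^2=s_{i,k}^2+\delta\sigma_{i,k-1}^2.$$

The choice $\rho=0$ gives exact variable-metric PHA. Define
$$z^k=(x^k,w^k),\qquad \hat z^k=(\bar y^k,\tilde u^k),\qquad v^k=(\bar u^k,\tilde y^k),\qquad e^k=(B_k\bar\vartheta^k,\tilde\vartheta^k).$$
Projecting (3.1) onto $\mathcal N$ and $\mathcal M$ and using (3.3) gives
$$v^k=G_k(z^{k-1}-z^k),\qquad\hat z^k=z^k+e^k,\qquad s_{i,k}=\|\hat z^k-z^{k-1}\|_{G_k,i}.\tag{3.4}$$

The *scenario residual* $v_i^k$ lists the violations of $u^k\in\mathcal M$ and $y^k\in\mathcal N$ along the path of scenario $i$. We measure accuracy by
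$$E_{i,k}:=\max\{\sigma_{i,k},\|v_i^k\|\},\qquad K_i(\epsilon):=\min\{k\ge1:E_{i,k}\le\epsilon\}.$$
Our lower bounds hold for each of the two terms in the maximum.

Let $\sigma_{n,k}^2$, $s_{n,k}^2$, and $\varepsilon_{n,k}$ be the conditional means over $n$ of $\sigma_{i,k}^2$, $s_{i,k}^2$, and $\varepsilon_{i,k}$. Put $e_{n,k}=\|e^k\|_{G_k,n}$. The following lemma is where we need (3.2) for each scenario separately.

**Lemma 3.1 (Conditional error bound).** *For every node $n$ and every $k\ge1$,*
$$e_{n,k}^2+2\varepsilon_{n,k}\le\rho^2\sigma_{n,k-1}^2+2\Lambda e_{m,k}e_{n,k}.\tag{3.5}$$
*In particular, $e_{n,k}\le\rho\sigma_{n,k-1}+2\Lambda e_{m,k}$.*

*Proof.* We have $e_{n,k}^2=\|\vartheta^k\|_{B_k,n}^2-2\langle B_k\bar\vartheta^k,\tilde\vartheta^k\rangle_n$. Average (3.2) over $n$ and apply Lemma 2.1. The second claim follows by solving the quadratic inequality. ∎

Call a run *$R$-bounded* if $\|z_i^k\|\le R$ and $\sigma_{i,k}\le R$ for all $i$ and all $k\ge0$. When (1.1) is solvable, the descent estimate of [21] gives such an $R$, but its value may depend on the probabilities. For box constraints this dependence can be removed.

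**Assumption B.** Each $C_i$ equals $[-1,1]^d$, and $\|F_i\|\le M$ on $C_i$. Moreover, $\|z_i^0\|\le M$, $\sigma_{i,0}\le M$, the matrices $B_{i,k}$ are diagonal, and $\varepsilon_{i,k}=0$.

**Proposition 3.1.** *Under Assumption B, the run is $R$-bounded, with $R$ depending only on $d,M,T,\Lambda,\eta,\rho,\delta$.*

*Proof.* Constants in this proof may also depend on $d$ and $M$. Note that $y_i^k$ and $\bar y_i^k$ lie in the box.

We first show by induction on the stage that $\sigma_{n,k}+e_{n,k}=\mathcal O(1)$. Assume $e_{m,k}=\mathcal O(1)$, and fix $\chi>1$ with $\delta+\chi^3\rho^2<1$. Put $a_k=\|\bar\vartheta^k\|_{B_k,n}^2$ and $b_k=\|\tilde\vartheta^k\|_{B_k,n}^2$. By (3.5) and Young's inequality,
$$a_k+b_k=e_{n,k}^2\le\chi\rho^2\sigma_{n,k-1}^2+C.$$
For $k\ge2$,
$$\hat z^k-z^{k-1}=\big(\bar y^k-\bar y^{k-1}+B_{k-1}\bar\vartheta^{k-1},\ \tilde\vartheta^k-B_k^{-1}\tilde y^k\big),$$
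so $s_{n,k}^2\le\chi(1+\eta_k)a_{k-1}+\chi b_k+C$. Hence $L_k:=\sigma_{n,k}^2+\chi^2a_k$ satisfies
$$L_k\le(1+\eta_k)\max\{\delta+\chi^3\rho^2,\chi^{-1}\}L_{k-1}+C.$$
Since $L_1=\mathcal O(1)$ and $\prod_k(1+\eta_k)\le\exp(\eta)$, we get $L_k=\mathcal O(1)$. This completes the induction.

At the leaves, it follows that $\sigma_{i,k}$, $\vartheta_i^k$, and $x_i^k$ are $\mathcal O(1)$. By (3.1), $\|u_i^k-w_i^{k-1}\|\le C_0$ for a constant $C_0$. Suppose that a coordinate of $w_i^{k-1}$ exceeds $M+C_0$. The same coordinate of $u_i^k-F_i(y_i^k)\in N_{C_i}(y_i^k)$ is then positive, so that coordinate of $y_i^k$ equals $1$. The corresponding coordinate of $\tilde y_i^k$ is nonnegative, and (3.3) does not increase that coordinate of $w_i$. Negative coordinates are symmetric. Each step changes a coordinate by at most $2\Lambda$, so $w_i^k=\mathcal O(1)$. ∎

## 4 Complexity analysis

Consider an $R$-bounded run. Replacing $\mathcal T_i$ by $R^{-1}\mathcal T_i(R\,\cdot)$, we may take $R=1$ in the proofs. By Lemma 3.1 and (3.4), the vectors $e_i^k$, $\hat z_i^k$, and $v_i^k$ are then $\mathcal O(1)$. Summation by parts in (3.4) also gives
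$$\Big\|\sum_{k\in W}v_i^k\Big\|=\mathcal O(1)\quad\text{for every interval of iterations }W.\tag{4.1}$$

### 4.1 Inexact scenario solutions

Fix $N\ge1$, and set $\gamma_{n,k}^2=\sigma_{n,k}^2+e_{n,k}^2$ and $\Gamma_n=\sum_{k=1}^N\gamma_{n,k}^2$.

**Lemma 4.1 (Parent-to-child estimate).** *For a $1$-bounded run, $\Gamma_o\lesssim1$. For every other node $n$ and every integer $1\le H\le N$,*
$$\Gamma_n\lesssim H+\frac N{H^2}+H\sqrt{N\Gamma_m}.\tag{4.2}$$

*Proof.* Put $D_k=s_{n,k}^2-e_{n,k}^2-2\varepsilon_{n,k}$, so that $D_k=\mathcal O(1)$. By (3.5),
$$D_k\ge\sigma_{n,k}^2-q\sigma_{n,k-1}^2-C\gamma_{m,k},\qquad e_{n,k}^2\le\sigma_{n,k-1}^2+C\gamma_{m,k}.$$
Summing these inequalities gives
$$\Gamma_n\le\frac2{1-q}\sum_{k=1}^ND_k+C\Big(1+\sum_{k=1}^N\gamma_{m,k}\Big).\tag{4.3}$$

*One window.* Let $W\subseteq\{1,\dots,N\}$ be an interval of length $H$. By (3.4), the norms of $v^k$, $e^k$, and $z^k-z^{k-1}$ on any node $n'$ are $\mathcal O(\gamma_{n',k})$. Hence, for $k\in W$,
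$$\|\hat z^k-\hat z^W\|_m+\|v^k-v^W\|_m\lesssim\sum_{l\in W}\gamma_{m,l}.$$
Average Lemma 2.2 over $n$, and apply (2.1) and Lemma 2.1 to each term. This yields
$$0\le\sum_{k\in W}\big(\varepsilon_{n,k}+\langle\hat z^k-\hat z^W,v^k-v^W\rangle_n\big)+CH\sum_{k\in W}\gamma_{m,k}.\tag{4.4}$$

Write $\hat z^k=\zeta^k+c^k$ with $\zeta^k=(z^k+z^{k-1})/2$. By (3.4),
$$2\langle c^k,v^k\rangle_n=e_{n,k}^2-s_{n,k}^2,\qquad\|c^k\|_n\lesssim\gamma_{n,k}.$$
By (4.1), $H|\langle c^W,v^W\rangle_n|\lesssim H^{-1}\sum_{k\in W}\gamma_{n,k}$. Therefore (4.4) becomes
$$\sum_{k\in W}D_k\le2J_W+\frac CH\sum_{k\in W}\gamma_{n,k}+CH\sum_{k\in W}\gamma_{m,k},\tag{4.5}$$
where
$$J_W=\sum_{k\in W}\langle\zeta^k-\zeta^W,v^k\rangle_n=\frac1{2H}\sum_{k,l\in W}\langle\zeta^k-\zeta^l,v^k-v^l\rangle_n .$$

*The root.* Take $W=\{1,\dots,N\}$. Then
$$2J_W=\sum_{k=1}^N\big(\|z^{k-1}-\zeta^W\|_{G_k,o}^2-\|z^k-\zeta^W\|_{G_k,o}^2\big)=\mathcal O(1),$$
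because the sum telescopes up to errors $\mathcal O(\eta_k)$. Now (4.5) and (4.3) give $\Gamma_o\lesssim1$.

*Other nodes.* Take $W_j=\{j+1,\dots,j+H\}$ for $0\le j\le N-H$. Fix $a,b\in\{1,\dots,H\}$ and put $f^j=z^{j+a}-z^{j+b}$. Replacing $G_{j+b}$ by $G_{j+a}$ in (3.4) gives
$$2\langle\zeta^{j+a}-\zeta^{j+b},v^{j+a}-v^{j+b}\rangle_n=\|f^{j-1}\|_{G_{j+a},n}^2-\|f^j\|_{G_{j+a},n}^2+\mathcal O\Big(\sum_{k\in W_j}\eta_k\Big).$$
The sum of the right-hand side over $j$ is $\mathcal O(H)$, again by telescoping. Averaging over $a$ and $b$ gives $H^{-1}\sum_jJ_{W_j}=\mathcal O(H)$.

Now sum (4.5) over $j$ and divide by $H$. Every $k$ lies in at most $H$ windows, and all but at most $2H$ indices lie in exactly $H$ windows. Thus
$$\sum_{k=1}^ND_k\le CH+\frac CH\sum_{k=1}^N\gamma_{n,k}+CH\sum_{k=1}^N\gamma_{m,k}.$$
By (4.3) and the Cauchy–Schwarz inequality,
$$\Gamma_n\lesssim H+H^{-1}\sqrt{N\Gamma_n}+H\sqrt{N\Gamma_m}.$$
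Young's inequality absorbs the middle term and gives (4.2). ∎

**Theorem 4.1.** *Every $R$-bounded run of Algorithm 1 satisfies, for all $i$ and all $N\ge1$,*
$$\sum_{k\ge1}\sum_{j=1}^sp_jE_{j,k}^2\lesssim R^2,\qquad\frac1N\sum_{k=1}^NE_{i,k}^2\lesssim R^2N^{-1/3^{T-1}}.$$

*Proof.* We have $E_{i,k}\lesssim\gamma_{i,k}$. The first bound, which is essentially contained in [21], follows from $\Gamma_o\lesssim1$. Suppose next that $\Gamma_m\lesssim N^{1-\alpha}$ with $0<\alpha\le1$. Taking $H=\lceil N^{\alpha/6}\rceil$ in (4.2) gives $\Gamma_n\lesssim N^{1-\alpha/3}$. Start with $\alpha=1$ at the root and descend to the leaf $i$. ∎

### 4.2 Exact scenario solutions

With exact solutions, the residuals themselves vary slowly. This improves both estimates. Write $\Delta a^k=a^k-a^{k-1}$.

**Theorem 4.2.** *If $\rho=0$, every $R$-bounded run satisfies, for all $i$ and all $N\ge1$,*
$$\sum_{k>N}\sum_{j=1}^sp_jE_{j,k}^4\lesssim\frac{R^4}N,\qquad\frac1N\sum_{k=N+1}^{2N}E_{i,k}^2\lesssim R^2N^{-1/2^{T-1}}.$$

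*Proof.* Here $\hat z^k=z^k$, $\Delta z^k=-G_k^{-1}v^k$, and $s_{n,k}=\|v^k\|_{G_k^{-1},n}$. Monotonicity gives $\langle\Delta y^k,\Delta u^k\rangle_n\ge0$ for $k\ge2$. Expanding by (2.1), we obtain
$$s_{n,k}^2+\Lambda^{-1}\|\Delta v^k\|_n^2\le(1+\eta_k)s_{n,k-1}^2+2\langle\Delta x^k,\Delta w^k\rangle_n+2\langle\Delta\bar u^k,\Delta\tilde y^k\rangle_n.\tag{4.6}$$

At the root the last two terms vanish, and we argue as for the proximal point method [1, 7]. We have $s_{o,N}^2\le\exp(\eta)s_{o,k}^2$ for $k\le N$, while $\sum_ks_{o,k}^2\lesssim1$. Thus $s_{o,N}^2\lesssim1/N$, and summing (4.6) gives
$$\sum_{k>N}\|\Delta v^k\|_o^2\lesssim1/N.\tag{4.7}$$

*The first bound.* We use a discrete form of a pointwise interpolation inequality [14]. Let
$$g_{i,k}=\sup_{H\ge1}\frac1H\sum_{l=k+1}^{k+H}\|\Delta v_i^l\|=\mathcal O(1).$$
Compare $v_i^k$ with the mean of $v_i^{k+1},\dots,v_i^{k+H}$. By (4.1), $\|v_i^k\|\le C/H+Hg_{i,k}$ for every $H$. Optimizing over $H$ gives $\|v_i^k\|^2\lesssim g_{i,k}$. The Hardy–Littlewood maximal operator is bounded on $\ell^2$, so
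$$\sum_{k\ge N}\|v_i^k\|^4\lesssim\sum_{k>N}\|\Delta v_i^k\|^2 .$$
Together with (4.7), this proves the first bound for the residuals.

For the budgets, convexity gives $\sigma_{i,k}^4\le(1-\delta)^{-1}s_{i,k}^4+\delta\sigma_{i,k-1}^4$. Iterating and summing,
$$\sum_{k>N}\sigma_{i,k}^4\lesssim\delta^{N/2}+\sum_{k>N/2}\|v_i^k\|^4 .$$
The first bound follows.

*The second bound.* All sums below run over $N<k\le2N$. Put $V_n=\sum\|\Delta v^k\|_n$. By (4.7), $V_o\lesssim1$. For $n\ne o$, Lemma 2.1 gives
$$\sum|\langle\Delta\bar u^k,\Delta\tilde y^k\rangle_n|\lesssim V_m .$$
Summation by parts gives
$$\sum\langle\Delta x^k,\Delta w^k\rangle_n=\mathcal O(1)-\sum\langle\Delta x^k-\Delta x^{k-1},w^{k-1}\rangle_n .$$
The vector $\Delta x^k-\Delta x^{k-1}=B_{k-1}\bar u^{k-1}-B_k\bar u^k$ belongs to $\mathcal N$, and its norm on $m$ is $\mathcal O(\|\Delta v^k\|_m+\eta_k)$. By Lemma 2.1, the last display is $\mathcal O(1+V_m)$.

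Summing (4.6) now yields $\sum\|\Delta v^k\|_n^2\lesssim1+V_m$, and hence
$$V_n\lesssim\sqrt{N(1+V_m)}.$$
By induction, $V_n\lesssim N^{1-1/2^{t-1}}$ at stage $t$. A final summation by parts gives
$$\sum s_{i,k}^2=\sum\langle v_i^k,z_i^{k-1}-z_i^k\rangle\lesssim1+V_i .$$
Since $(1-\delta)\sum\sigma_{i,k}^2\le\sum s_{i,k}^2+1$, the second bound follows. ∎

**Corollary 4.1.** *For an $R$-bounded run and $0<\epsilon\le R$,*
$$K_i(\epsilon)\lesssim\begin{cases}\min\{p_i^{-1/2}(R/\epsilon)^2,\ (R/\epsilon)^{2^T}\},&\rho=0,\\[2pt] \min\{p_i^{-1}(R/\epsilon)^2,\ (R/\epsilon)^{2\cdot3^{T-1}}\},&\rho>0.\end{cases}$$
*With $p_i$ replaced by $\min_jp_j$, the first term in each minimum also bounds the first iteration at which $\max_jE_{j,k}\le\epsilon$.*

*Proof.* Apply each estimate of Theorems 4.1 and 4.2 to the smallest of $N$ consecutive terms. For example, the first estimate of Theorem 4.2 gives some $k\in(N,2N]$ with $\sum_jp_jE_{j,k}^4\lesssim R^4/N^2$. ∎

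## 5 Worst-case instances

Our building block is the slow rotation that is extremal for the proximal point method [9]. We arrange for a rotation at one stage to sustain a much faster rotation at the next. Throughout this section, $B_k=I$ and $\varepsilon_{i,k}=0$. Each stage has two complex coordinates, so $d=4T$, and $\langle\cdot,\cdot\rangle$ is the real inner product.

### 5.1 Rotating modes

Take $T$ scenarios. The stage-$t$ nodes are $S_t=\{t,\dots,T\}$ and the singletons $\{j\}$ with $j<t$. Prescribe $\pi_t=p_{S_{t+1}}/p_{S_t}\in(0,\frac12]$ for $t<T$, and put $\pi_T=0$. Then $p_T=\pi_1\cdots\pi_{T-1}$.

Given a small $\omega>0$ and positive integers $\ell_1,\dots,\ell_{T-1}$, define
$$\omega_T=\omega,\qquad\omega_t=\omega_{t+1}/\ell_t,\qquad r=(1+3\omega_1^2)^{-1}.$$
For a frequency $\nu\in\{\omega_1,\dots,\omega_T\}$, set $\lambda=r\exp(\mathrm i\nu)$ and $\mu=\lambda^{-1}-1$. We write $\lambda_t,\mu_t$ when $\nu=\omega_t$. With absolute constants,
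$$\mu=-\mathrm i\nu+\mathcal O(\nu^2),\qquad\operatorname{Re}\mu=3\omega_1^2-\tfrac12\nu^2+\mathcal O(\nu^4),\qquad\operatorname{Re}\mu\ge-\tfrac12\nu^2.\tag{5.1}$$

A *mode* $(\nu,\theta,\kappa,A)$ occupies one coordinate of a stage $t$. Here $\theta\in\{0,2\}$, $A>0$, and $\kappa\ge0$, with $\kappa=0$ if $t=T$. We require
$$\pi_t\kappa\le\nu^2,\qquad\kappa\nu^2\le\tfrac12.\tag{5.2}$$
Let $\pi_t'=p_{t+1}/p_{S_t}\le\pi_t$, with $\pi_T'=0$. For $j\in S_t$, define
$$U_t=\frac{\mu-\pi_t'\kappa}{1-\pi_t},\qquad U_{t+1}=\kappa,\qquad U_j=0\ \ (j>t+1),\qquad Y_j=1+\theta\mu+\mu(U_j-\mu).$$
In the occupied coordinate, set
$$(x_j^k,\,w_j^k,\,y_j^k,\,u_j^k,\,\vartheta_j^k)=A\lambda^k\,(1,\ U_j-\mu,\ Y_j,\ U_j,\ \theta\mu),\qquad j\in S_t.\tag{5.3}$$
All variables not specified by a mode are zero.

**Lemma 5.1.** *For sufficiently small $\omega$, every mode has the following properties.*

(i) *The sequences (5.3) satisfy $x^k\in\mathcal N$, $w^k\in\mathcal M$, (3.1), and (3.3). On $S_t$, $|\bar u_j^k|=|\bar y_j^k-x_j^{k-1}|=Ar^k|\mu|$.*

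(ii) *We have $U_t=\mathcal O(\nu)$, and $Y_j=1+\mathcal O(\nu)$ for $j\ne t+1$. Moreover, $Y_{t+1}=1+\kappa\mu+\mathcal O(\nu)$ and $\operatorname{Re}Y_{t+1}\ge\frac12$.*

(iii) *We have $\langle U_t,Y_t\rangle\ge-4\nu^2$. If $\theta=2$ or $\nu=\omega_1$, then $\langle U_t,Y_t\rangle\ge0$.*

*Proof.* The conditional means of $U_j$ and $Y_j$ on $S_t$ are $\mu$ and $1+\theta\mu$. Since $\lambda^{k-1}=(1+\mu)\lambda^k$, this gives (3.3) and $\bar y_j^k-x_j^{k-1}=A\lambda^k(\theta-1)\mu$. Equation (3.1) reduces to the identity
$$U_j+Y_j-(1+\mu)(1+U_j-\mu)=\theta\mu .$$
This proves (i). Part (ii) follows from (5.1) and (5.2). Finally, $Y_t=1+\theta\mu+\mathcal O(\nu^2)$, so
$$(1-\pi_t)\langle U_t,Y_t\rangle=\operatorname{Re}\mu-\pi_t'\kappa+\theta\nu^2+\mathcal O(\nu^3)\ge3\omega_1^2+(\theta-2)\nu^2 .$$
This proves (iii). ∎

It remains to construct monotone operators with $F_j(y_j^k)=u_j^k$. Suppose that complex vectors $Y\ne0$ and $U$ satisfy $\langle U,Y\rangle\ge0$. Then the matrix
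$$L=\frac{UY^*-YU^*}{\|Y\|^2}+\frac{(U^*Y)\,YY^*}{\|Y\|^4}\tag{5.4}$$
satisfies $LY=U$ and $\|L\|\le3\|U\|/\|Y\|$. It is monotone because its Hermitian part is $\langle U,Y\rangle YY^*/\|Y\|^4$.

### 5.2 Matching lower bounds

**Theorem 5.1.** *Fix $T\ge2$ and admissible $\rho,\delta$. There are constants $M,p_0,\epsilon_0,c_0>0$ with the following property. For all $0<p\le p_0$ and $0<\epsilon\le\epsilon_0$, there is a run of Algorithm 1 satisfying Assumption B, with $B_k=I$, $d=4T$, $s=T$, and $p_T=p$, such that*
$$\min\{\sigma_{T,k},\|v_T^k\|\}>\epsilon\quad\text{whenever}\quad1\le k\le c_0\begin{cases}\min\{p^{-1/2}\epsilon^{-2},\ \epsilon^{-2^T}\},&\rho=0,\\[2pt] \min\{p^{-1}\epsilon^{-2},\ \epsilon^{-2\cdot3^{T-1}}\},&\rho>0.\end{cases}$$
*The operators $F_j$ are Lipschitz with an absolute constant. They are linear when $\rho>0$.*

*Proof.* **Choice of parameters.** Set
$$(a,b,c)=\begin{cases}(2,\,4,\,1/40),&\rho=0,\\ (3,\,2,\,\rho^2/128),&\rho>0.\end{cases}$$
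Let $p_0=c^{T-1}$ and $Q=(p_0/p)^{1/b}\ge1$. Put $\omega=50\epsilon$, and take $\epsilon_0$ so small that $\omega\le c$ and the estimates below hold. For $t=T-1,\dots,1$, define
$$\ell_t=\Big\lfloor\min\Big\{c\,\omega_{t+1}^{1-a},\ \frac Q{\ell_{t+1}\cdots\ell_{T-1}}\Big\}\Big\rfloor\ge1 .$$
Then $\prod_t\ell_t\le Q$, so $\prod_tc\,\ell_t^{-b}\ge p$. We can therefore choose $\pi_t\le c\,\ell_t^{-b}$ with product $p$.

If the second term attains the minimum for some $t$, then $\prod_t\ell_t\ge Q/2$. Otherwise, $\omega_t\le(2/c)\omega_{t+1}^a$ for every $t<T$. In either case,
$$\omega_1^{-2}\gtrsim\min\{p^{-2/b}\omega^{-2},\ \omega^{-2a^{T-1}}\}.\tag{5.5}$$
Below, every component of $F_j$ that is not explicitly defined is zero.

**The case $\rho=0$.** In the first coordinate of stage $t$, place the mode $(\omega_t,0,\kappa_t,1)$, where $\kappa_t=40\ell_t^2\omega_{t+1}^2$ for $t<T$ and $\kappa_T=0$. Then $\kappa_t\le1$ and $\pi_t\kappa_t\le\omega_t^2$, so (5.2) holds. All subproblem residuals $\vartheta_j^k$ vanish, and all $Y_j$ equal $1+\mathcal O(\omega)$. Lemma 5.1(iii) and (5.4) define $F_1$ on the first coordinate of stage $1$.

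Consider scenario $t+1$, and write $\ell=\ell_t$ and $\nu=\omega_{t+1}$. Let $\xi$ and $\xi'$ be its first coordinates at stages $t$ and $t+1$. Its operator must map $(Y\lambda_t^k,Y'\lambda_{t+1}^k)$ to $(\kappa_t\lambda_t^k,U'\lambda_{t+1}^k)$. Here $Y$ comes from the stage-$t$ mode, and $Y',U'$ come from the stage-$(t+1)$ mode.

The map $\psi(\varrho\exp(\mathrm i\varphi))=\varrho\exp(\mathrm i\ell\varphi)$, $\varrho\ge0$, is $\ell$-Lipschitz and sends $\lambda_t^k$ to $\lambda_{t+1}^k$. Hence
$$F_{t+1}(\xi,\xi')=\Big(\frac{\kappa_t}Y\,\xi,\ \ \frac{U'}{Y'}\,\xi'+10\nu^2\big(\xi'-Y'\psi(\xi/Y)\big)\Big)$$
takes the required values. For small $\omega$, Lemma 5.1 gives
$$\operatorname{Re}(\kappa_t/Y)\ge20\ell^2\nu^2,\qquad\operatorname{Re}(U'/Y')\ge-5\nu^2,\qquad|Y'/Y|\le2 .$$
For two points differing by $(h,h')$, the inner product in the monotonicity inequality is therefore at least
$$20\ell^2\nu^2|h|^2+5\nu^2|h'|^2-20\ell\nu^2|h||h'|=5\nu^2(2\ell|h|-|h'|)^2\ge0 .$$
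Since $\ell\nu\le1$, the Lipschitz constant is bounded by an absolute constant.

**The case $\rho>0$.** In the first coordinate of stage $t$, place the mode $(\omega_t,0,0,1)$. For $t<T$, place the mode $(\omega_{t+1},2,\kappa_t,A_t)$ in the second coordinate, where
$$A_t=\frac\rho{4\ell_t},\qquad\kappa_t=\frac{8\omega_{t+1}^2}{A_t^2}.$$
Our choices give $A_t\ge4\omega_{t+1}^2$ and $\pi_t\le A_t^2/8$. Thus (5.2) holds, and $A_t\kappa_t\le2$.

We define each $F_j$ by (5.4) on the following disjoint blocks, each of which carries a single frequency:

- in scenario $1$, the first coordinate of stage $1$;
- in scenario $t<T$, the second coordinate of stage $t$;
- in scenario $t+1$, the second coordinate of stage $t$ together with the first coordinate of stage $t+1$.

For the first two kinds, Lemma 5.1(iii) gives the required nonnegative inner product. For the third, we must map $(A_tY,Y')$ to $(A_t\kappa_t,U')$, with $Y,Y',U'$ taken from the two modes involved. By Lemma 5.1(ii) and (iii), the inner product is
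$$A_t^2\kappa_t\operatorname{Re}Y+\langle U',Y'\rangle\ge4\omega_{t+1}^2-4\omega_{t+1}^2=0 .$$
The norms of all these matrices are bounded by an absolute constant.

We now check the test (3.2). Since $2A_t|\mu_{t+1}|=\frac\rho2\omega_t(1+\mathcal O(\omega))\le\rho|\mu_t|$, Lemma 5.1(i) gives
$$\|\vartheta_j^k\|^2\le\rho^2r^{2k}\sum_{t\le j}|\mu_t|^2\le\rho^2s_{j,k}^2.\tag{5.6}$$
For $k\ge2$, it follows that $\|\vartheta_j^k\|\le\|\vartheta_j^{k-1}\|\le\rho\sigma_{j,k-1}$. For $k=1$, the test holds with $\sigma_{j,0}=1$ and small $\omega$.

**Conclusion.** In both cases the operators are positively homogeneous. Multiply all sequences (5.3) by $\frac12$, and take $\sigma_{j,0}=1$. By Lemma 5.1(ii), every $y_j^k$ then lies in $[-1,1]^d$, so $u_j^k=F_j(y_j^k)\in\mathcal T_j(y_j^k)$. We have a valid run, and Assumption B holds with $M$ depending only on $T$.

For $k\le\omega_1^{-2}$, we have $r^k\ge\exp(-3)$. Lemma 5.1(i), applied at stage $T$, gives
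$$\min\{\sigma_{T,k},\|v_T^k\|\}\ge\tfrac12\exp(-3)\,|\mu_T|>\omega/50=\epsilon .$$
Together with (5.5), this proves the theorem. ∎

Proposition 3.1, Corollary 4.1, and Theorem 5.1 establish the two orders stated in the abstract, for small $p$ and $\epsilon$.

**Remark 5.1.**

(i) *Equally likely scenarios.* Take $T=2$ and $p=1/s$, and split scenario $1$ into $s-1$ identical copies. For $p_0^{-1}\le s\le\epsilon^{-4}$, the worst-case time to reach $\max_iE_{i,k}\le\epsilon$ is then $\Theta(\sqrt s\,\epsilon^{-2})$ if $\rho=0$, and $\Theta(s\,\epsilon^{-2})$ if $\rho>0$.

(ii) *The lag does not cause the loss.* By (5.6), the slow run also passes the test based on current progress. It passes the scenario-wise test of [2] as well, namely
$$\|\vartheta_j^k\|^2\le\rho^2\big(\|y_j^k-x_j^{k-1}\|^2+\|u_j^k-w_j^{k-1}\|^2\big).$$
Indeed, in the first coordinate of stage $t\le j$, (5.3) gives $u_j^k-w_j^{k-1}=\lambda_t^k\mu_t(1+\mathcal O(\omega))$. That method also uses the update (3.3), so the lower bound applies to it.

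(iii) *An aggregate test gives no probability-free bound.* Let $\rho>0$, and suppose that only $\|\vartheta^k\|_p\le\rho\sigma_{o,k-1}$ is required. Take $T=2$, $\pi_1=p\le\rho^2/16$, and $\ell_1=\lfloor\rho/(4\sqrt p)\rfloor$. Use the mode $(\omega_1,0,0,1)$ at stage $1$ and the mode $(\omega_2,2,0,1)$ at stage $2$. Lemma 5.1(iii) and (5.4) provide monotone operators. The aggregate test holds because $2\sqrt p\,|\mu_2|\le\rho|\mu_1|$. Scenario $2$ then needs at least a constant multiple of $p^{-1}\epsilon^{-2}$ iterations, however small $p$ is.

## 6 An anchored variant

Anchoring [11] and regularization [13] are standard ways to improve residual bounds. Applying a weighted-norm bound of this type to scenario $i$ would still cost a factor $p_i^{-1/2}$. The conditional estimates above avoid that factor.

**Algorithm 2.** Take $B_k=I$, and choose $\beta\in(0,1)$ with $q(1+\beta)^2\le1$. Keep Step 1 of Algorithm 1 and the definitions of $\hat z^k$, $v^k$, and $e^k$. Replace Steps 2 and 3 by
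$$z^k=\frac{z^{k-1}-v^k}{1+\beta},\qquad s_{i,k}=\|e_i^k+z_i^k-z_i^{k-1}\|,\qquad\sigma_{i,k}^2=s_{i,k}^2+\delta\sigma_{i,k-1}^2 .$$

By (3.4), setting $\beta=0$ would recover Algorithm 1. Lemma 3.1 remains valid, and (3.1) gives $\hat z^k=(1+\beta)z^k+e^k$.

**Theorem 6.1.** *Under Assumption B, Algorithm 2 satisfies*
$$\max_iE_{i,k}\le C\beta\qquad\text{for all }k\ge16T\beta^{-1}\log\beta^{-1},$$
*where $C$ depends only on $d,M,T,\rho,\delta$.*

*Proof.* The exact PHA map is nonexpansive on $\mathcal N\times\mathcal M$. Its multiple by $(1+\beta)^{-1}$ therefore has a fixed point $z^\star$. The associated exact pair $(y^\star,u^\star)$ satisfies
$$v^\star=-\beta z^\star,\qquad\hat z^\star=(1+\beta)z^\star,\qquad u^\star=w^\star+x^\star-y^\star .$$
In particular, $x_i^\star$ lies in the box. Suppose that a coordinate of $w_i^\star$ exceeds $M+2$. Then that coordinate of $y_i^\star$ equals $1$, which contradicts $\tilde y_i^\star=-\beta w_i^\star$. Negative coordinates are symmetric, so $z_i^\star=\mathcal O(1)$.

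Put $h^k=z^k-z^\star$, and define
$$\xi_{n,k}=\|h^k\|_n+\|h^{k-1}\|_n+e_{n,k},\qquad\Phi_{n,k}=\|h^k\|_n^2+\frac{\sigma_{n,k}^2}{(1+\beta)^2}.$$
We have $\hat z^k-\hat z^\star=(1+\beta)h^k+e^k$ and $v^k-v^\star=h^{k-1}-(1+\beta)h^k$. Monotonicity, (2.1), and Lemma 2.1 give
$$\begin{aligned}-C\xi_{m,k}\xi_{n,k}&\le2\langle\hat z^k-\hat z^\star,v^k-v^\star\rangle_n\\&=\|h^{k-1}\|_n^2-(1+\beta)^2\|h^k\|_n^2+e_{n,k}^2-\|e^k+\Delta z^k+\beta h^k\|_n^2 .\end{aligned}$$
By Young's inequality, the last squared norm is at least $s_{n,k}^2/(1+\beta)-\beta\|h^k\|_n^2$. Using (3.5), the budget update, and $q\le(1+\beta)^{-2}$, we obtain
$$(1+\beta)\Phi_{n,k}\le\Phi_{n,k-1}+C\xi_{m,k}\xi_{n,k}.$$

Lemma 3.1 gives $\xi_{n,k}^2\lesssim\Phi_{n,k}+\Phi_{n,k-1}+\xi_{m,k}^2$. The last term of the display is therefore at most $\frac\beta4(\Phi_{n,k}+\Phi_{n,k-1})+C\beta^{-1}\xi_{m,k}^2$. Consequently,
$$\Phi_{n,k}\le\exp(-\beta/4)\,\Phi_{n,k-1}+C\beta^{-1}\xi_{m,k}^2 .$$
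Since $\Phi_{n,0}=\mathcal O(1)$, induction on the stage $t$ of $n$ gives, for $k\ge1$,
$$\Phi_{n,k}+\xi_{n,k}^2\lesssim(k/\beta)^{t-1}\exp(-\beta k/4)\lesssim\beta^{-2(t-1)}\exp(-\beta k/8).$$
For the stated values of $k$, this is $\mathcal O(\beta^2)$ at every leaf. Hence $\sigma_{i,k}\lesssim\beta$, and $\|v_i^k\|\le\beta\|z_i^\star\|+2\xi_{i,k}\lesssim\beta$. ∎

Choosing $\beta$ proportional to $\epsilon$ gives the bound $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$.

## 7 Conclusion

Scenario-wise budgets give each scenario a guarantee independent of its probability, which an aggregate test cannot do. For box constraints and a fixed number of stages, we determined the worst-case iteration count up to constant factors. Its exponent grows geometrically with the number of stages, with base $2$ for exact solutions and base $3$ for inexact ones. Anchoring removes this growth.

Three questions remain open. The probability-free bounds for Algorithm 1 apply to each scenario separately and do not provide one iteration that serves all of them. The lower bounds use operators that are not gradients, so stochastic programs may admit better exponents. Finally, the inexact lower bound selects residuals permitted by the test, and a particular inner solver may behave better.
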